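# A SHORT PROOF OF THE GAUSSIAN MULTIPLIER BOOTSTRAP FOR NON-STATIONARY TIME SERIES

Claude

*Autonomous unpublished manuscript*

Karmakar and Wu (2017) stated that a block Gaussian multiplier bootstrap with lag $m$ reproduces the Gaussian approximation of a non-stationary vector time series with error $o_{P^*}((nm)^{1/4}(\log n)^{1/2})$. We give a short proof that uses no strong invariance principle and no rate in the central limit theorem. We assume $p>4$ moments, summable tails of the functional dependence measure, non-degenerate block covariances, and a lag $(\log n)^2\le m\le n^\kappa$, $\kappa<1$, with negligible bias. The block length $M$ must make the covariance estimates positive semi-definite. The bound then holds at the ends of the blocks, and it holds at all times if $M=o(\sqrt{nm})$. An example shows that this last condition cannot be removed.

**Key Words and Phrases:** Multiplier bootstrap, Gaussian approximation, Non-stationary multiple time series, Functional dependence, Martingale embedding

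## 1. Introduction.

A Gaussian approximation can be used for inference once the approximating process can be simulated. Let $X_i\in\mathbb R^d$ be a mean zero time series with partial sums $S_i$. Karmakar and Wu (2017, [7]) estimate covariances up to lag $m$ on blocks of length $M$, and multiply the square roots of these estimates by Gaussian vectors to form a process $G^\Delta$. Their main theorem (Theorem 5.7 of [7]) asserts that

$$\max_{i\le n}|G_i^\Delta-G_i^c|=o_{P^*}(r_n),\qquad r_n=(nm)^{1/4}(\log n)^{1/2}.\tag{1.1}$$

Here $P^*$ is the conditional probability given the data. The Gaussian process $G^c$, constructed in Karmakar and Wu (2020, [8]), approximates a copy of $(S_i)$ with error $o_P(n^{1/p})$.

The argument in [7] tracks the covariance of $G^c$ through that construction. The construction extends Berkes, Liu and Wu (2014, [2]). It involves truncation, $m$-dependent approximation, conditioning on boundary innovations, two applications of Götze and Zaitsev (2008, [6]), and a rearrangement of variances.

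None of these steps is needed at the accuracy $r_n$. We couple $G^\Delta$ directly with a copy of $(S_i)$, by comparing both with one Gaussian random walk. For the bootstrap the comparison is a matrix inequality. For the partial sums it is an induction that halves an interval. Then (1.1) follows from the triangle inequality for every choice of $G^c$, under the conditions on $p$, $m$ and $M$ given in the abstract. The $n^{1/p}$ approximation serves only to define $G^c$, and we do not reprove it.

### 1.1. *Earlier work.*

For $d=1$, Bonnerjee, Karmakar and Wu (2024, [3]) reach the rate $n^{1/4+\varepsilon}$ with estimated variances. They use an optimal-rate Brownian approximation and a maximal deviation inequality for quadratic forms. Mies and Steland (2023, [11]) allow vectors and singular covariances. Their Gaussian comparison turns a cumulative covariance error of order $\sqrt{nm}$ into a path error bound larger than $n^{3/8}$. We follow them in coupling block sums and then applying Doob's inequality.

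Our moment bounds and martingale approximation are standard. See Wu (2005, [13]; 2007, [14]), Wu and Zhou (2011, [15]) and Xiao and Wu (2012, [16]). Stopping a martingale and supplying the missing variance by a Gaussian vector is also a classical device. A matrix version appears in Belloni and Oliveira (2018, [1]).

Wasserstein bounds with a logarithmic loss, like our Proposition 4.3, were obtained for bounded i.i.d. vectors by Zhai (2018, [17]) and, through martingale embedding, by Eldan, Mikulincer and Zhai (2020, [4]). For martingales see Fang, Koike and Su (2026, [5]) and [18]. For time series see Liu, Yang and Zhou (2025, [10]). Li and Wu (2026, [9]) use a different recursion over blocks to obtain the rate $n^{1/p}$ in the stationary case. Our contribution is the short proof of Proposition 4.3, in which the missing variance is supplied by the Gaussian vector already coupled to the rest of the interval, and the resulting proof of (1.1).

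### 1.2. *Organization of the article.*

Section 2 lists the assumptions and Section 3 states the bootstrap theorem. Section 4 states the three estimates behind it. All proofs are in Section 5.

### 1.3. *Notation.*

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|Y\|_q=(E|Y|^q)^{1/q}$, and $\rho_*(A)$ for the least eigenvalue of a symmetric matrix $A$. Intervals $I=(a,b]$ have integer ends $0\le a<b$ and length $|I|=b-a$. For a process $Y$ put $Y(I)=Y_b-Y_a$. The covariance matrix of $S(I)$ is denoted by $\Sigma(I)$. Constants in $\lesssim$ do not depend on $n$, $m$, $M$ or the interval.

## 2. Functional dependence and assumptions.

### 2.1. *The functional dependence measure.*

Let $\epsilon_i$, $i\in\mathbb Z$, be i.i.d. elements of a standard Borel space, and let $\mathcal F_i=(\ldots,\epsilon_{i-1},\epsilon_i)$. For a function $T$ of these innovations, $T^{(k)}$ is its value when $\epsilon_k$ is replaced by an independent copy, and
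$$P_kT=E(T|\mathcal F_k)-E(T|\mathcal F_{k-1}).$$
Following [13], put

$$\delta_j=\sup_{i\ge1}\|X_i-X_i^{(i-j)}\|_p,\qquad \Theta_j=\sum_{l\ge j}\delta_l .$$

### 2.2. *General assumptions.*

**(2.A)** $X_i=H_i(\mathcal F_i)\in\mathbb R^d$ has mean zero and a finite $p$th moment, where $p>4$. In particular $\delta_j=0$ for $j<0$.

**(2.B)** $\sum_{j\ge0}\Theta_j<\infty$.

**(2.C)** There are $\lambda>0$ and $l_*\in\mathbb N$ such that $\rho_*(\Sigma(I))\ge\lambda|I|$ whenever $|I|\ge l_*$.

**(2.D)** The integers $m=m_n$ and $M=M_n$ satisfy $(\log n)^2\le m\le n^\kappa$ for some $\kappa<1$, and $m\le M\le n$.

**Comment 2.1.** These conditions cover the setting of (1.1) in [7]. The condition $p>4$ is that of Proposition 5.6 there, on which Theorem 5.7 rests. That paper assumes $\Theta_j=O(j^{-\chi})$ with
$$\chi>\chi_0=\frac{p^2-4+(p-2)\sqrt{p^2+20p+4}}{8p}.$$
Since $\chi_0>1$ for $p>4$, this gives (2.B). Its eigenvalue condition gives (2.C). Its lag is that of the $m$-dependent approximation, which grows like a power $n^{\beta}$ with $0<\beta<1$ and satisfies $\sqrt n\,\Theta_m=o(n^{1/p})$; compare (4.2) and (4.3) of [8]. We do not need uniform integrability.

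## 3. The block Gaussian multiplier bootstrap.

As in [7], define

$$W_l=\sum_{1\le i,j\le l}\mathbf 1_{|i-j|\le m}X_iX_j^T,\qquad \Delta_f=W_{fM}-W_{(f-1)M},\qquad G_i^\Delta=\sum_{f\le i/M}\Delta_f^{1/2}Z_f,$$

where the $Z_f$ are i.i.d. standard normal vectors independent of the data $X=(X_i)_{i\le n}$. This process is defined on the event $A_n$ that all $\Delta_f$, $f\le n/M$, are positive semi-definite. Errors involving $G^\Delta$ are understood to be multiplied by $\mathbf 1_{A_n}$. Put

$$a_n=(nm\log n)^{1/4}+\sqrt n\,\Theta_m .$$

**Theorem 3.1.** *Assume (2.A)–(2.D). For each $n$, one can realize $X$, the multipliers $(Z_f)$ and a copy $X^c$ of $X$ on one probability space, with $X$ independent of $(Z_f)$ and $X$ independent of $X^c$, so that the partial sums $S_i^c$ of $X^c$ satisfy*

$$\max_{f\le n/M}|G^\Delta_{fM}-S^c_{fM}|=O_P(a_n),\tag{3.1}$$

$$\max_{i\le n}|G^\Delta_i-S^c_i|=O_P\big(a_n+\sqrt{M\log n}\big).\tag{3.2}$$

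*Moreover, $P(A_n)\to1$ if $nm^{p/4}=o(M^{1+p/4})$.*

**Corollary 3.2** (Theorem 5.7 of [7]). *Assume in addition that $\sqrt n\,\Theta_m=o(r_n)$ and $P(A_n)\to1$. Let $G^c$ be any process that can be coupled with a copy $S^c$ of the partial sums so that $\max_{i\le n}|S^c_i-G^c_i|=o_P(r_n)$, for instance the Gaussian process of [8]. Then $G^c$ can be realized independently of $X$ so that*

$$\max_{f\le n/M}|G^\Delta_{fM}-G^c_{fM}|=o_{P^*}(r_n).$$

*If $M=o(\sqrt{nm})$, then (1.1) holds.*

Here $\xi_n=o_{P^*}(r_n)$ means that $P(|\xi_n|>\eta r_n\,|\,X)\to0$ in probability for every $\eta>0$. The independence statements ensure that, given the data, $G^\Delta$ has the bootstrap law and $G^c$ keeps its own law.

**Comment 3.3.** The requirements on $M$ are compatible. For $M=\lfloor\sqrt{nm}/\log n\rfloor$,
$$\frac{nm^{p/4}}{M^{1+p/4}}\asymp(m/n)^{p/8-1/2}(\log n)^{1+p/4}\to0.$$
With this $M$ and the lag of [7], (3.2) gives $O_P((nm\log n)^{1/4})$. This improves (1.1) by the factor $(\log n)^{1/4}$.

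**Comment 3.4.** *(The block length)* Theorem 5.7 of [7] does not specify $M$, but (1.1) needs $M=o(\sqrt{nm})$. To see this, let the $X_i$ be i.i.d. $N(0,1)$. Since $G^\Delta$ is constant on each range $(f-1)M\le i<fM$, every coupling satisfies, on $A_n$,

$$\max_{i\le n}|G_i^\Delta-S_i^c|\ge\tfrac12\max_{f\le n/M}|S^c_{fM-1}-S^c_{(f-1)M}| .$$

The right side involves $\lfloor n/M\rfloor$ independent $N(0,M-1)$ variables. With probability bounded away from zero, it exceeds a constant multiple of $\{M\log(en/M)\}^{1/2}$. If $M\gtrsim\sqrt{nm}$ along a subsequence, this quantity is $\gtrsim r_n$ there and $P(A_n)\to 1$, so (1.1) fails.

The proof of Proposition 5.5 in [7] takes $nm/M^2\to0$. For that choice, (1.1) must therefore be read at the ends of the blocks, where Corollary 3.2 proves it.

**Comment 3.5.** The multipliers have to be coupled with care. Result 5.1 of [7] compares two Gaussian walks driven by the same multipliers, using only their cumulative variances. It is not valid in that form. For variances $1,4,1,4,\ldots$ and $4,1,4,1,\ldots$ the cumulative sums differ by at most $3$, while the walks differ by $\sum\pm Z_j$, which is of order $\sqrt n$. We match sums over long intervals instead.

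## 4. Block covariances and the coupling of one block.

Assume (2.A)–(2.C). The first estimate concerns the covariance estimator.

**Lemma 4.1.** *For every interval, $\|S(I)\|_p\lesssim|I|^{1/2}$, and hence $|\Sigma(I)|\lesssim|I|$. If $|I|\ge m$, then*

$$\|W(I)-EW(I)\|_{p/2}\lesssim(m|I|)^{1/2},\qquad |EW(I)-\Sigma(I)|\lesssim1+|I|\Theta_m.\tag{4.1}$$

Next we embed the partial sums in continuous time. Let $B$ be a standard Brownian motion in $\mathbb R^d$, independent of $\mathcal F_0$. Choose a measurable map $\psi$ such that $\psi(B_1)$ has the law of $\epsilon_0$, and realize $\epsilon_i=\psi(B_i-B_{i-1})$ for $i\ge1$. Let $(\mathcal G_t)$ be the augmented filtration generated by $\mathcal F_0$ and $B$. By Itô's representation theorem, square integrable martingales of this filtration have continuous versions. Define

$$N_t=E(S_n|\mathcal G_t),\qquad 0\le t\le n,$$

and let $Q_t$ be the quadratic variation matrix of $N$.

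**Lemma 4.2.** *For $0\le i\le n$ and $I\subset(0,n]$,*

$$\|N_i-S_i\|_p\lesssim1,\qquad \|Q(I)-\Sigma(I)\|_2\lesssim|I|^{1/2}.\tag{4.2}$$

**Proposition 4.3.** *For every $I=(a,b]\subset(0,n]$ with $|I|\ge l_*$, there is a standard normal vector $\zeta_I$, measurable with respect to $\mathcal G_b$ and independent of $\mathcal G_a$, such that*

$$e(I):=\|N(I)-\Sigma(I)^{1/2}\zeta_I\|_2\lesssim\log(2|I|).$$

The idea is to keep the increment of $N$ on the left half of $I$, and to rescale the Gaussian vector of the right half so that the total variance is exactly $\Sigma(I)$. The variance to be corrected has order $|I|^{1/2}$. After taking square roots, the correction costs only $O(1)$.

## 5. Proofs.

We use the inequalities of Doob and Burkholder–Davis–Gundy and the following two standard bounds; see Revuz and Yor (1999, [12]) for the continuous-time facts.

- Martingale differences $\xi_k$ satisfy Burkholder's inequality $\|\sum\xi_k\|_q^2\le C_q\sum\|\xi_k\|_q^2$ for $q\ge2$.
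- A continuous martingale $Y$ in $\mathbb R^d$ with $Y_0=0$ satisfies

$$P\Big(\sup_{t\le u}|Y_t|>x,\ \operatorname{tr}\langle Y\rangle_u\le v\Big)\le2d\,e^{-x^2/(2dv)}.\tag{5.1}$$

We also need two known inequalities, whose short proofs we include. First, if $A$ is positive definite and $A'$ is positive semi-definite, then

$$|A^{1/2}-A'^{1/2}|\le\rho_*(A)^{-1/2}|A-A'|.\tag{5.2}$$

Indeed, eigenvectors $u$ of $A$ and $u'$ of $A'$, with eigenvalues $\alpha$ and $\alpha'$, satisfy
$$u^T(A-A')u'=(\sqrt\alpha+\sqrt{\alpha'})\,u^T(A^{1/2}-A'^{1/2})u'.$$
Square this and sum over two orthonormal eigenbases.

Second, let $q\ge2$, $T\in\mathcal L_q$ and $c_j\ge0$. If $\|T-T^{(k)}\|_q\le\sum_{i\in I}c_{i-k}$ for all $k\in\mathbb Z$, then

$$\|T-ET\|_q\lesssim|I|^{1/2}\sum_jc_j.\tag{5.3}$$

Indeed, $T-ET=\sum_kP_kT$ and $P_kT=E(T-T^{(k)}|\mathcal F_k)$. Burkholder's inequality applies, and $\sum_k(\sum_{i\in I}c_{i-k})^2\le|I|(\sum_jc_j)^2$. The formula for $P_k$ also gives $\|P_kX_i\|_p\le\delta_{i-k}$.

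**Proof of Lemma 4.1.** The bound on $S(I)$ is (5.3) with $c_j=\delta_j$.

For $I=(a,b]$, let $J_i=\{j\ge1:|i-j|\le m,\ a<\max(i,j)\le b\}$. This is an interval of at most $2m+1$ integers, and it is empty unless $a-m<i\le b$. We have $W(I)=\sum_{i\ge1}X_iS(J_i)^T$, and the relation $j\in J_i$ is symmetric. Hence

$$W(I)-W(I)^{(k)}=\sum_{i\ge1}\Big\{(X_i-X_i^{(k)})S(J_i)^T+S(J_i)^{(k)}(X_i-X_i^{(k)})^T\Big\}.$$

By Hölder's inequality, the $\mathcal L_{p/2}$ norm of the right side is $\lesssim\sqrt m\sum_{a-m<i\le b}\delta_{i-k}$. The first part of (4.1) follows from (5.3).

Orthogonality of the projections gives $|EX_iX_j^T|\le\sum_k\delta_{i-k}\delta_{j-k}$, so
$$\sum_{j\le i-u}|EX_iX_j^T|\le\Theta_0\Theta_u.$$
The sums $EW(I)$ and $\Sigma(I)$ differ only in pairs whose larger index $i$ lies in $I$ and whose smaller index is at most $a$ or less than $i-m$. Their difference is thus at most $2\Theta_0\sum_{i\in I}(\Theta_{i-a}+\Theta_m)$. Now use (2.B). □

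**Proof of Lemma 4.2.** At integer times $N_i=E(S_n|\mathcal F_i)$. Therefore

$$\|N_i-S_i\|_p\le\sum_{j>i}\sum_{k\le i}\|P_kX_j\|_p\le\sum_{u\ge1}\Theta_u.$$

Put $D_i=N_i-N_{i-1}=P_i(X_i+\cdots+X_n)$. Then $\|D_i\|_p\le\Theta_0$. Conditional expectation is a contraction, so $\|D_i-D_i^{(k)}\|_p\le2\Theta_{i-k}$ for $k\le i$. For $k>i$ this difference vanishes. Write $T=\sum_{i\in I}D_iD_i^T$ and

$$Q(I)-\Sigma(I)=\{Q(I)-T\}+\{T-ET\}+\{ET-\Sigma(I)\}.$$

Each term has $\mathcal L_2$ norm $\lesssim|I|^{1/2}$, for the following reasons.

- The first is a sum of the martingale differences $Q_i-Q_{i-1}-D_iD_i^T$. Their $\mathcal L_2$ norms are $\lesssim\|D_i\|_4^2$ by the Burkholder–Davis–Gundy inequality.
- The second is covered by (5.3), with $c_j=4\Theta_0\Theta_j\mathbf 1_{j\ge0}$.
- For the third, $ET$ is the covariance of $N(I)$, while $\|N(I)-S(I)\|_2\lesssim1$ and $\|S(I)\|_2\lesssim|I|^{1/2}$. □

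**Proof of Proposition 4.3.** We use induction on $|I|$. If $|I|<2l_*$, take $\zeta_I=B(I)/|I|^{1/2}$. Then $e(I)\lesssim1$.

Otherwise split $I$ into $I'=(a,s]$ and $J=(s,b]$ with $|J|=\lfloor|I|/2\rfloor$, and let $\zeta_J$ be given by the induction. Let $\tau$ be the first $t\in[a,s]$ at which $\Sigma(I)-(Q_t-Q_a)$ is singular, with $\tau=s$ if there is none. By continuity,
$$R=\Sigma(I)-(Q_\tau-Q_a)$$
is positive semi-definite. Define $\zeta_I$ by

$$\Sigma(I)^{1/2}\zeta_I=N_\tau-N_a+R^{1/2}\zeta_J.\tag{5.4}$$

*The law of $\zeta_I$.* Since $\zeta_J$ is independent of $\mathcal G_s$, the conditional characteristic function of (5.4) given $\mathcal G_s$ is

$$e^{-\theta^T\Sigma(I)\theta/2}\,\exp\Big\{\mathrm i\,\theta^T(N_\tau-N_a)+\tfrac12\theta^T(Q_\tau-Q_a)\theta\Big\}.$$

The last factor is the terminal value of a stopped exponential martingale, which is bounded by $e^{\theta^T\Sigma(I)\theta/2}$. Its conditional mean given $\mathcal G_a$ is therefore one. So $\zeta_I$ is standard normal and independent of $\mathcal G_a$.

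*The error.* By (5.4), and since $R$ is independent of $\zeta_J$,

$$e(I)\le e(J)+\|N_s-N_\tau\|_2+\|\Sigma(J)^{1/2}-R^{1/2}\|_2.\tag{5.5}$$

Put $U=Q_s-Q_\tau$ and
$$\Gamma=\{\Sigma(I)-Q(I)\}+\{Q(J)-\Sigma(J)\}.$$
Then $R=\Sigma(J)+\Gamma+U$, and $E|\Gamma|^2\lesssim|I|$ by (4.2).

If $\tau=s$, then $U=0$. If $\tau<s$, then $R$ is singular while $U$ is positive semi-definite, which forces $|\Gamma|\ge\lambda|J|\ge\lambda|I|/3$. In that case also
$$|U|\le|Q(I')|=|\Sigma(I)-\Sigma(J)-\Gamma|\lesssim|\Gamma|.$$
So in both cases

$$|U|\lesssim|\Gamma|\qquad\text{and}\qquad|U|\lesssim|\Gamma|^2/|I|.$$

The second bound gives $\|N_s-N_\tau\|_2^2=E\operatorname{tr}U\lesssim1$. The first, together with (5.2), gives
$$\|\Sigma(J)^{1/2}-R^{1/2}\|_2\lesssim\|\Gamma\|_2/|I|^{1/2}\lesssim1.$$
Thus (5.5) reads $e(I)\le e(J)+C$, with $C$ independent of $I$. There are at most $\log_2|I|$ halvings. □

**Proof of Theorem 3.1.** *Step 1: the size of the estimates.* Fix $\eta>0$ and let $m\le\ell\le n$. Consider at most $2n/\ell$ intervals with lengths in $[m,\ell]$. The bias in (4.1) is $o(\ell)$, so Markov's inequality gives, for large $n$,

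$$P\Big(\max_I|W(I)-\Sigma(I)|>\eta\ell\Big)\lesssim\frac n\ell\Big(\frac m\ell\Big)^{p/4}.\tag{5.6}$$

Taking $\ell=M$ and $\eta=\lambda/2$ proves the assertion about $P(A_n)$.

*Step 2: the coupling.* Let $L_0=(nm/\log n)^{1/2}$, and let $L$ be the least multiple of $M$ with $L\ge L_0$. Put $K=\lfloor n/L\rfloor$ and $I_k=((k-1)L,kL]$ for $k\le K$.

Construct $X^c$, $N$ and $\zeta_k=\zeta_{I_k}$ as in Section 4, independently of the data $X$. By Proposition 4.3, the $\zeta_k$ are i.i.d. standard normal.

Given $X$, on $A_n$, the vectors $G^\Delta(I_k)$ are independent with laws $N(0,W(I_k))$. The vectors $W(I_k)^{1/2}\zeta_k$ have the same joint conditional law. We may therefore draw $(Z_f)$ from its conditional law given $X$ and the values

$$G^\Delta(I_k)=W(I_k)^{1/2}\zeta_k,\qquad k\le K.$$

Off $A_n$, draw it afresh. Given $X$, the $Z_f$ are then i.i.d. standard normal, as required.

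*Step 3: the times $kL$.* The vectors $N(I_k)-\Sigma(I_k)^{1/2}\zeta_k$ are martingale differences for $(\mathcal G_{kL})$. Doob's inequality and Proposition 4.3 give

$$E\max_{j\le K}\Big|N_{jL}-N_0-\sum_{k\le j}\Sigma(I_k)^{1/2}\zeta_k\Big|^2\lesssim\frac nL(\log n)^2\le\frac{nm}L.$$

Doob's inequality conditionally on $X$, followed by (5.2) and (4.1), gives

$$E\,\mathbf 1_{A_n}\max_{j\le K}\Big|G^\Delta_{jL}-\sum_{k\le j}\Sigma(I_k)^{1/2}\zeta_k\Big|^2\lesssim\sum_{k\le K}\frac{\|W(I_k)-\Sigma(I_k)\|_2^2}{L}\lesssim\frac{nm}L+n\Theta_m^2 .$$

Since $L\ge L_0$, both bounds are $\lesssim a_n^2$. Also, (4.2) gives $\max_{0\le i\le n}|N_i-S_i^c|=O_P(n^{1/p})$, and $n^{1/p}\le a_n$. Hence

$$\max_{k\le K}|G^\Delta_{kL}-S^c_{kL}|=O_P(a_n).\tag{5.7}$$

*Step 4: the times in between.* Add the final interval $I_{K+1}=(KL,n]$ if it is non-empty. By (4.2),
$$P\Big(\max_k|Q(I_k)-\Sigma(I_k)|>L\Big)\lesssim n/L^2\to0.$$
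So $\max_k\operatorname{tr}Q(I_k)=O_P(L)$.

Given $X$, the increments of $G^\Delta$ inside $I_k$ are those of a continuous Gaussian martingale; simply regard the $Z_f$ as Brownian increments. Its quadratic variation is $W(I_k)$, with $I_{K+1}$ shortened to end at a multiple of $M$. Apply (5.6) with $\ell=L$. Its right side is at most
$$(m/n)^{p/8-1/2}(\log n)^{1/2+p/8},$$
which tends to zero. So the largest trace of these quadratic variations is also $O_P(L)$.

By (5.1) and a union bound, the largest oscillation of $N$ or $G^\Delta$ within an interval $I_k$ is $O_P(\sqrt{L\log n})$. Since $L\le M+L_0$,
$$\sqrt{L\log n}\le\sqrt{M\log n}+a_n.$$
Together with (5.7) and the bound on $N_i-S_i^c$, this proves (3.2).

Finally, if $M\ge L_0$, then $L=M$ and (3.1) is (5.7). If $M<L_0$, then (3.1) follows from (3.2). □

**Proof of Corollary 3.2.** On the space of Theorem 3.1, draw $G^c$ from its conditional law given $X^c$, using independent randomization. Then $(X^c,G^c)$ is independent of $X$.

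We have $a_n=o(r_n)$. If $M=o(\sqrt{nm})$, we also have $\sqrt{M\log n}=o(r_n)$. By (3.1), (3.2) and the triangle inequality, the two maxima in the corollary are $o_P(r_n)$ under their respective conditions. Conditional probabilities whose means tend to zero converge to zero in probability, so these maxima are $o_{P^*}(r_n)$. □

## References.

[1] Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

[2] Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* **42** 794–817.

[3] Bonnerjee, S., Karmakar, S. and Wu, W. B. (2024). Gaussian approximation for non-stationary time series with optimal rate and explicit construction. *Ann. Statist.* **52** 2293–2317.

[4] Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

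[5] Fang, X., Koike, Y. and Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

[6] Götze, F. and Zaitsev, A. Y. (2008). Bounds for the rate of strong approximation in the multidimensional invariance principle. *Teor. Veroyatn. Primen.* **53** 100–123.

[7] Karmakar, S. and Wu, W. B. (2017). Gaussian multiplier bootstrap for non-stationary time series. Manuscript, University of Chicago.

[8] Karmakar, S. and Wu, W. B. (2020). Optimal Gaussian approximation for multiple time series. *Statist. Sinica* **30** 1399–1417.

[9] Li, X. and Wu, W. B. (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. arXiv:2612.25775.

[10] Liu, M., Yang, J. and Zhou, Z. (2025). Wasserstein and convex Gaussian approximations for non-stationary time series of diverging dimensionality. arXiv:2506.08723.

[11] Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* **29** 3114–3140.

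[12] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

[13] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

[14] Wu, W. B. (2007). Strong invariance principles for dependent random variables. *Ann. Probab.* **35** 2294–2320.

[15] Wu, W. B. and Zhou, Z. (2011). Gaussian approximations for non-stationary multiple time series. *Statist. Sinica* **21** 1397–1413.

[16] Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40** 466–493.

[17] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.

[18] Wasserstein rates in the multivariate martingale central limit theorem (2026). arXiv:2612.18228.
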